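# Seed-Screening Response-Surface Method (SIEVE)—A Faster Framework for Optimizing Discontinuous Simulations Under a Three-Point Moment Condition

Claude

*Autonomous unpublished manuscript*

The output of a discrete-event simulation often jumps when the decision changes, even if the random seed is fixed. For a smooth mean and such sample paths, existing black-box methods with common random numbers guarantee an $\varepsilon$-stationary point after about $\varepsilon^{-5}$ runs, whereas $\varepsilon^{-4}$ runs suffice when an unbiased gradient estimator with bounded variance is available. We close this gap under three moment conditions on the increments of the response, which express that a jump on a short segment is rare and that two adjacent jumps are much rarer. The proposed method, SIEVE, keeps one pool of seeds and screens it at all distance scales, using only simulation outputs. In dimension $p$, up to logarithmic factors, it needs $O(p^3\varepsilon^{-4})$ runs if the mean has a Lipschitz gradient, $O(p^3\varepsilon^{-7/2})$ runs if it has a Lipschitz Hessian, and $O(p^3\delta^{-1}\varepsilon^{-3})$ runs to reach a $(\delta,\varepsilon)$-stationary point without smoothness. Lower bounds in dimension $O(\log^2(1/\varepsilon))$ show that, for $\delta\ge\varepsilon$, no guarantee polynomial in $p$ has better exponents. They also show that the gain is impossible without the condition on adjacent jumps.

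*Key words*: simulation optimization; response surface methodology; common random numbers; discontinuous sample paths; sample complexity

## 1. Introduction

Simulation optimization seeks a decision that minimizes the expected output of a stochastic model. That output is often a count or an indicator. A clinic may choose appointment times to limit the number of patients who wait too long, and a project manager may allocate resources to reduce the chance of missing a deadline. In such problems the mean changes gradually with the decision, but an individual replication jumps.

Response surface methodology (Box and Wilson 1951) approaches these problems through a sequence of small local experiments. The STRONG algorithm of Chang et al. (2013) automates the process with a trust region. Its convergence theorem assumes a gradient estimator (the white-box setting), and the extension to function values alone (the black-box setting) assumes a quadratic surface. Chang et al. name common random numbers (CRN) as a direction for further work. This raises the question of how nearly a black box with CRN can match a white box.

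The question is hardest when sample paths jump. Unbiased gradient estimators then require an analysis of the model (Fu and Hu 1997, Peng et al. 2018). Finite differences need no such analysis, but with CRN and spacing $h$ their variance is of order $1/h$ (Glasserman and Yao 1992, L'Ecuyer and Perron 1994).

Recent work has measured the resulting cost for a mean with Lipschitz gradient. With an unbiased gradient estimator of bounded variance, $O(\varepsilon^{-4})$ runs give a gradient norm of at most $\varepsilon$ (Ghadimi and Lan 2013), and this is optimal (Arjevani et al. 2023). For black-box trust-region methods, Ha et al. (2024) prove almost-sure bounds of $\tilde O(\varepsilon^{-6})$ without CRN and $\tilde O(\varepsilon^{-4})$ with CRN and Lipschitz paths, where $\tilde O$ suppresses logarithmic factors. When the variance of an increment is only proportional to its length, as it is for jumps, their bound is $\tilde O(\varepsilon^{-5})$. Dzahini et al. (2026) obtain expected-cost bounds in the $\varepsilon^{-4}$ regime, and Kornowski and Shamir (2024) treat nonsmooth means with Lipschitz paths. These methods share seeds only within an iteration. Ha et al. leave the analysis of sharing across iterations open.

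We propose a seed-screening method, called SIEVE, that gains a factor $1/\varepsilon$ from such sharing. It requires two conditions on a single increment of the response and one *three-point condition* on a pair of adjacent increments (Assumption 2). Table 1 summarizes the results. Under these conditions, a black box with jumps attains the white-box exponent 4.

**Table 1. Number of runs, up to logarithmic factors**

| Mean response | Target | Lower bound without the three-point condition | Upper and lower bound with it |
|---|---|---|---|
| Lipschitz | $(\delta,\varepsilon)$-stationary | $\delta^{-2}\varepsilon^{-3}$ | $\delta^{-1}\varepsilon^{-3}$ |
| Lipschitz gradient | $\varepsilon$-stationary | $\varepsilon^{-5}$ | $\varepsilon^{-4}$ |
| Lipschitz Hessian | $\varepsilon$-stationary | $\varepsilon^{-4}$ | $\varepsilon^{-7/2}$ |

*Note.* The upper bounds hold for small $\delta$ and $\varepsilon$ and carry a factor $p^3$. The lower bounds hold for $\varepsilon\le\delta\le1$ in dimension $p=O(\log^2(1/\varepsilon))$.

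The idea is as follows. Among $N$ seeds, only about $Nh$ have a jump in a subregion of radius $h$, and these account for most of the variance. Finding them costs as much as running every seed, so a single iteration gains nothing. However, a seed whose nearest jump is at distance $r$ stays unimportant for about $r/h$ iterations. SIEVE therefore keeps nested lists of seeds for the radii $h,2h,4h,\ldots$. The list for radius $r$ has about $Nr$ members and is rebuilt from the next larger list every $r/h$ iterations. Each list thus costs about $Nh$ runs per iteration.

Several ingredients come from earlier work. Sample average approximation also retains its seeds (e.g., Deng and Ferris 2009), but it runs the whole current sample at each design point. Lists of nearby objects that are refreshed only occasionally appear in molecular dynamics (Verlet 1967) and support vector training (Joachims 1999), and in multiscale form in Carmon et al. (2024). Those methods know the functions involved, whereas SIEVE cannot see where a jump lies or whether two jumps cancel. We use the weights of Horvitz and Thompson (1952), the permanent random numbers of Brewer et al. (1972), and the spherical gradient estimator of Flaxman et al. (2005). The inner loop and its analysis are adapted from Cutkosky et al. (2023). The main new step is Lemma 1, which shows that the three-point condition alone makes blind screening reliable at every scale.

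We define the problem in §2 and describe SIEVE in §3. We analyze it in §4, give lower bounds in §5, and conclude in §6. All proofs are in the appendix.

## 2. Problem Definition

Consider the problem

$$\min_{x\in\mathbb R^p}\ g(x)=\mathrm E[G(x,\omega)],\tag{1}$$

where $\omega$ is the random seed, $G$ is jointly measurable, and each $G(x,\cdot)$ is integrable. An algorithm may draw independent seeds. In one *run*, it chooses a point $x$ and a seed drawn earlier, and it observes $G(x,\omega)$. It cannot inspect or modify a seed. We write $G(x)$ when the seed is understood, and $\|\cdot\|$ is the Euclidean norm.

**Assumption 1.** *The starting point $x_0$ satisfies $g(x_0)-\inf g\le\Gamma$.*

**Assumption 2.** *There is a constant $L$ such that, whenever $\|x-y\|\le1$ and $z$ lies on the segment $[x,y]$,*

$$\mathrm E|G(x)-G(y)|\le L\|x-y\|,\tag{2}$$

$$\mathrm E|G(x)-G(y)|^2\le L^2\|x-y\|,\tag{3}$$

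$$\mathrm E\big[\,|G(x)-G(z)|\,|G(z)-G(y)|\,\big]\le L^2\|x-z\|\,\|z-y\|.\tag{4}$$

Conditions (2) and (3) allow a jump of order one with probability proportional to the length of the segment. Condition (4) is the three-point condition. It is a form of the criterion of Chentsov (1956) for a process to have only jump discontinuities.

Lipschitz paths with a square-integrable Lipschitz constant satisfy Assumption 2. So do simulations whose logic compares smooth functions of the decision with random thresholds.

**Proposition 1.** *Let $\omega=(\xi,\Theta_1,\ldots,\Theta_n)$ and $\kappa\ge1$. Suppose that:*

*(a) the functions $f_k(\cdot,\xi)$, $k\le n$, have gradients that are bounded by $\kappa$ and $\kappa$-Lipschitz;*

*(b) given $\xi$, each $\Theta_k$ and each pair $(\Theta_k,\Theta_l)$ with $k\ne l$ has a density bounded by $\kappa$;*

*(c) $|G|\le\kappa$, and $|G(x)-G(y)|\le\kappa\|x-y\|$ whenever no equation $f_k(\cdot,\xi)=\Theta_k$ has a root on $[x,y]$.*

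*Then Assumption 2 holds with $L=4n\kappa^3$.*

For example, let patients be served in order at appointment times $x_1,\ldots,x_p$, with independent service times that have bounded densities. Patient $j$ waits longer than $w\ge0$ exactly when, for some $i<j$, the total service time of patients $i,\ldots,j-1$ exceeds $x_j-x_i+w$. Any two distinct such totals have a bounded joint density. The proposition therefore covers the number of long waits plus any bounded Lipschitz cost.

By (2), $g$ is $L$-Lipschitz, but it need not be smooth. Let $\|\nabla g(x)\|_\delta$ be the smallest norm in the closed convex hull of the gradients of $g$ at points within distance $\delta$ of $x$. The point $x$ is *$(\delta,\varepsilon)$-stationary* if $\|\nabla g(x)\|_\delta\le\varepsilon$ (Zhang et al. 2020), and it is *$\varepsilon$-stationary* if $\|\nabla g(x)\|\le\varepsilon$.

In §§3 and 4 we divide the response by $L$, so that $L=1$, and we take $\Gamma\ge1$.

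## 3. The SIEVE Algorithm

Fix $\varepsilon\in(0,1)$ and $0<\delta\le1/(50\sqrt p)$, and let $h=\delta/2$. SIEVE draws a pool of seeds once. At iteration $k=0,\ldots,K-1$, with center point $x_k$, it performs three steps.

*Step* 1. Rebuild the lists of seeds that are due for screening.

*Step* 2. Run an inner loop in the ball of radius $h$ around $x_k$, using the shortest list.

*Step* 3. Move the center to the last point of the inner loop.

### 3.1. The Pool and the Parameters

The screening radii are $R_j=48\sqrt p\,2^jh$ for $j=0,\ldots,J$, where $J$ is the largest index with $R_J\le1/2$. Set

$$m=\lceil4\ln(1/R_0)\rceil,\qquad v=4100(J+1)R_0,\qquad b=\frac{\varepsilon}{40},\qquad \sigma^2=\frac{pv}{4h^2},$$

$$M=\frac{\sqrt p\,v}{2hb},\qquad H^2=\frac{2mR_0p^2v}{h^2},\qquad T=\Big\lceil\frac{64H^2}{\varepsilon^2}\Big\rceil,\qquad K=\Big\lceil\frac{8\Gamma}{h\varepsilon}\Big\rceil .$$

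Let $\mathcal L$ be the set of points of $x_0+hbp^{-3/2}\mathbb Z^p$ within distance $Kh+1$ of $x_0$, and let $[x]$ denote a point of $\mathcal L$ nearest to $x$. The pool size is

$$N=\Big\lceil\frac{4\sigma^2}{b^2}\ln\frac{4|\mathcal L|^{J+2}(5^p+J+2)}{\varepsilon}\Big\rceil.\tag{5}$$

Member $i$ of the pool consists of a seed $\omega_i$, a number $V_i$ uniform on $(0,1)$, a direction $Z_i$ uniform on the unit sphere, and points $U_{i1},\ldots,U_{im}$ uniform in the unit ball. These are all independent and are never redrawn.

### 3.2. Screening the Seeds

Level $j$ has a center $c_j$ and a list $\mathcal A_j$. Let $\mathcal A_{J+1}=\{1,\ldots,N\}$. The *activity* of member $i$ at level $j$ is the range of its responses over a small design:

$$a_{ij}=\max_{l\le m}G(c_j+R_jU_{il},\omega_i)-\min_{l\le m}G(c_j+R_jU_{il},\omega_i).$$

At iteration $k$, SIEVE considers $j=J,\ldots,0$ in that order. If $2^j$ divides $k$, it sets $c_j=[x_k]$, computes $a_{ij}$ for $i\in\mathcal A_{j+1}$, and sets

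$$\mathcal A_j=\{i\in\mathcal A_{j+1}:\ V_i\le a_{ij}+R_j\}.$$

If $|\mathcal A_j|>4mR_jN$, the algorithm stops and returns $x_0$.

Whenever a list is rebuilt, so are all lists below it. Hence, after Step 1,

$$\mathcal A_0=\{i:V_i\le\pi_i\},\qquad \pi_i=\min\Big\{1,\ \min_{j\le J}(a_{ij}+R_j)\Big\}.$$

The value $\pi_i$ is defined for every member and has been computed for those in $\mathcal A_0$. The term $R_j$ gives a positive chance of selection to a seed whose jumps the design has missed.

### 3.3. Estimation of the Gradient

For $w\in\mathcal L$, define

$$D_i=G(w+hZ_i,\omega_i)-G(w-hZ_i,\omega_i),$$

$$S_i=\operatorname{clip}_M(D_i/\pi_i)\,\mathbf 1\{V_i\le\pi_i\},\qquad Y_i=\frac p{2h}S_iZ_i,$$

where $\operatorname{clip}_M$ is the projection onto $[-M,M]$. A *gradient sample at $w$* is $(|\mathcal A_0|/N)Y_i$, with $i$ drawn uniformly from $\mathcal A_0$. It costs two runs. If $\mathcal A_0$ is empty, the sample is zero.

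### 3.4. Inner Loop

Start from $z_0=x_k$ and $s_1=0$. For $t=1,\ldots,T$, do the following.

*Step* 1. Set $z_t=z_{t-1}+s_t$, and draw $w_t$ uniformly from $[z_{t-1},z_t]$.

*Step* 2. Take a gradient sample $d_t$ at $[w_t]$.

*Step* 3. Let $s_{t+1}$ be the projection of $s_t-hd_t/(HT^{3/2})$ onto the ball $\{s:\|s\|\le h/T\}$.

Then set $x_{k+1}=z_T$ and $\bar w_k=T^{-1}\sum_tw_t$. After the last iteration, SIEVE returns $\hat x=\bar w_k$ for a uniformly chosen $k$.

## 4. Convergence Analysis

The weight $1/\pi_i$ is harmful when a seed looks quiet at some scale and nevertheless has a large local difference. The first lemma shows that each scale adds only $O(R_0)$ to the weighted second moment.

**Lemma 1.** *Suppose that Assumption 2 holds with $L=1$. Let $j\le J$ and $\|y-y'\|\le2h$, and let $c$ be within distance $3\cdot2^jh$ of both $y$ and $y'$. Let $a$ be the range of $G(\cdot,\omega)$ over $m$ independent uniform points of the ball of radius $R_j$ around $c$. Then*

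$$\mathrm E\,\frac{|G(y)-G(y')|^2}{a+R_j}\le4097R_0 .$$

The iterates depend on the pool, so we need estimates that hold wherever the algorithm goes. A *configuration* is a tuple $(w,c_0,\ldots,c_J)\in\mathcal L^{J+2}$ with $\|w-c_j\|\le2^{j+1}h$ for every $j$. Let $g_h(x)=\mathrm Eg(x+hU)$, where $U$ is uniform in the unit ball.

**Lemma 2.** *Suppose that Assumption 2 holds with $L=1$. With probability at least $1-\varepsilon/4$, every configuration satisfies*

$$\Big\|\frac1N\sum_iY_i-\nabla g_h(w)\Big\|\le3b,\qquad \frac1N\sum_iS_i^2\le2v,\tag{6}$$

$$\#\{i:V_i\le a_{ij}+R_j\}\le4mR_jN\quad\text{for all }j\le J.\tag{7}$$

We call such a pool *good*. With a good pool, each iteration makes progress unless the average gradient $\bar\nabla_k=T^{-1}\sum_t\nabla g_h(w_t)$ of its inner loop is small.

**Lemma 3.** *Suppose that Assumption 2 holds with $L=1$. Conditionally on any good pool, SIEVE does not stop early, and*

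$$\mathrm E[g_h(x_k)-g_h(x_{k+1})]\ge h\big(\mathrm E\|\bar\nabla_k\|-\varepsilon/2\big).$$

These lemmas give the main result.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold with $L=1$ and $\Gamma\ge1$. Let $\varepsilon\in(0,1)$, $0<\delta\le1/(50\sqrt p)$, and $\lambda_0=\ln(p\Gamma/(\delta\varepsilon))$. Then SIEVE uses*

$$O\Big(\frac{p^{5/2}\lambda_0^3}{\delta\varepsilon^2}\Big)\ \text{seeds}\qquad\text{and}\qquad O\Big(\frac{p^3\lambda_0^6\,\Gamma}{\delta\varepsilon^3}\Big)\ \text{runs},$$

*with absolute implied constants, and its output has the following properties.*

*(i) $\mathrm E\|\nabla g(\hat x)\|_\delta\le\varepsilon$.*

*(ii) If $\nabla g$ is $L_1$-Lipschitz, then $\mathrm E\|\nabla g(\hat x)\|\le\varepsilon+L_1\delta$.*

*(iii) If $\nabla^2g$ is $L_2$-Lipschitz, then $\mathrm E\|\nabla g(\hat x)\|\le\varepsilon+L_2\delta^2/2$.*

For small $\varepsilon$, take $\delta=\varepsilon/L_1$ in (ii) and $\delta=\sqrt{\varepsilon/L_2}$ in (iii). The expected gradient norm is then at most $2\varepsilon$ after $\tilde O(p^3\Gamma L_1\varepsilon^{-4})$ and $\tilde O(p^3\Gamma\sqrt{L_2}\,\varepsilon^{-7/2})$ runs, respectively.

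## 5. Lower Bounds

Lower bounds for stationary points are usually built from a chain of hidden directions (Carmon et al. 2020), with noise that delays the discovery of each one (Arjevani et al. 2023). Xia and Yuan (2026) give zeroth-order bounds that are linear in the dimension, and Bubeck and Mikulincer (2024) study the noiseless problem in low dimension. Because Theorem 1 contains the factor $p^3$, we need a long chain in a very small dimension. We obtain one by reusing coordinates as a binary counter does, with a self-similar scaling in the spirit of Whitney (1935).

### 5.1. A Difficult Response Surface

Take a complete binary tree of height $n\ge2$, with leaves at height $0$. Split $\mathbb R^p$, $p=2nd$, into $2n$ blocks of dimension $d$, two for each height $\ell=1,\ldots,n$. Each internal node has a first and a second *key*. These are unit vectors in the first and second block of its height. Number the keys recursively in this order: left subtree, first key, right subtree, second key.

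Fix smooth nonincreasing functions $\phi,\psi:[0,\infty)\to[0,1]$ and a smooth function $\chi$ on $\mathbb R$ with these properties:

- $\phi=1$ on $[0,1/4]$ and $\phi=0$ on $[1/3,\infty)$;
- $\psi=1$ on $[0,1/8]$, $\psi=0$ on $[1/2,\infty)$, and $\psi'\le-1$ on $[1/4,1/3]$;
- $\chi=0$ on $(-\infty,1/8]$, $0\le\chi'\le1$, and $\chi'=1$ on $[1/4,\infty)$.

Let $B_\ell=2^{\ell/2}$. For a key $u_e$ of height $\ell$ and a point $w\in\mathbb R^p$, let $y_e$ be the corresponding block of $w$ divided by $B_\ell$. Define

$$r_e=\|y_e-u_e\|,\qquad\phi_e=\phi(r_e),\qquad\psi_e=\psi(r_e),\qquad\gamma_e=\chi(r_e)-\chi(\|y_e\|-2)-3.$$

Note that $-3\le\gamma_e\le0$. At a leaf, put $F=0$ and $I=1$. For a node $\nu$ of height $\ell$, with keys $e,e'$ and children $\nu_0,\nu_1$, put $I_\nu=\phi_{e'}$ and

$$F_\nu=(1-\phi_e)\big(F_{\nu_0}+B_\ell I_{\nu_0}\gamma_e\big)+\phi_e\big(F_{\nu_1}+B_\ell I_{\nu_1}\gamma_{e'}-\Delta_{\ell-1}-3B_\ell\big)-B_\ell\psi_e,\tag{8}$$

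where $\Delta_0=0$ and $\Delta_\ell=2\Delta_{\ell-1}+7B_\ell$. Finally, let $\Phi=F_{\rm root}+\Phi_0$, where $\Phi_0$ is the sum of $B_\ell\,\chi(\|y\|-2)$ over all $2n$ normalized blocks $y$.

A point *touches* key $e$ if $r_e\le1/2$. The next lemma shows that a small gradient requires touching the last key.

**Lemma 4.** *There is an absolute constant $C\ge1$ such that $\Phi(0)-\inf\Phi\le C2^n$, $\|\nabla\Phi\|\le C2^{n/2}$, and the second and third derivatives of $\Phi$ have operator norm at most $\Lambda=Cn$. Moreover, $\|\nabla\Phi(w)\|\ge1$ unless $w$ touches the last key.*

The *progress* of a point is the largest index of a key that it touches, or $0$ if it touches none. The surface reveals the keys one at a time.

**Lemma 5.** *At points of progress $i$ we have $\Phi=P_i+Q_i$, where the function $P_i$ depends only on keys $1,\ldots,i$ and the function $Q_i$ only on keys $1,\ldots,i+1$. If key $i+1$ has height one, then $|Q_i|\le5$ everywhere.*

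### 5.2. Bounds on Runs and Seeds

The following theorem applies to every randomized algorithm in the model of §2, however it reuses seeds.

**Theorem 2.** *Let $\varepsilon$ be sufficiently small, let $\varepsilon\le\delta\le1$, and put $\lambda=\ln(1/\varepsilon)$. There is a dimension $p=O(\lambda^2)$ in which the following statements hold.*

*(i) For every algorithm that makes at most $\delta^{-1}\varepsilon^{-3}\lambda^{-14}$ runs, there is a simulation satisfying Assumptions 1 and 2 with $\Gamma=L=1$ on which $\Pr\{\|\nabla g(\hat x)\|_\delta\ge2\varepsilon\}\ge3/4$. Its sample paths are 1-Lipschitz.*

*(ii) For every algorithm that makes at most $\delta^{-2}\varepsilon^{-3}\lambda^{-14}$ runs, the same probability bound holds on a simulation satisfying Assumption 1, (2), and (3) with $\Gamma=L=1$.*

*In both cases, $\nabla g$ is $(\varepsilon/\delta)$-Lipschitz and $\nabla^2g$ is $(\varepsilon/\delta^2)$-Lipschitz.*

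The choices $\delta=\varepsilon$ and $\delta=\sqrt\varepsilon$ give the last two rows of Table 1. Part (i) shows that SIEVE attains, in the presence of jumps, the best exponents possible for Lipschitz paths. Part (ii) shows that (4) cannot be omitted from Theorem 1.

The pool size also has the best possible exponents, already in one dimension.

**Proposition 2.** *Let $p=1$ and $\varepsilon,\delta\le1/8$. Every algorithm that draws at most $10^{-4}\delta^{-1}\varepsilon^{-2}$ seeds has $\mathrm E\|\nabla g(\hat x)\|_\delta>\varepsilon$ on some simulation satisfying Assumptions 1 and 2 with $\Gamma=1$ and $L=2$, regardless of its number of runs.*

## 6. Conclusions

We have shown that seeds can be selected as well as shared. Under Assumption 2, screening one pool at all scales removes the effect of jumps on the accuracy exponents of black-box optimization. For a mean with Lipschitz gradient, the exponent falls from 5 to 4.

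The results have four limitations. First, SIEVE needs the target accuracy and upper bounds on $L$ and $\Gamma$, and it does not adjust its radius as STRONG does. Second, we do not claim that the factor $p^3$ is sharp, and Theorem 2 does not rule out better exponents in a fixed dimension. Third, (4) can fail near decisions at which two switches coincide for a positive fraction of the seeds. Fourth, the constants are large, and we have not evaluated the method numerically. Combining screening with an adaptive trust region is a natural next step.

## Appendix. Proofs

### Proof of Proposition 1

For a segment $I$ of length $|I|$, let $E_k(I)$ be the event that $f_k=\Theta_k$ somewhere on $I$. The range of $f_k$ on $I$ has length at most $\kappa|I|$. Hence, for $I=[x,z]$, $I'=[z,y]$, and $k\ne l$,

$$\Pr\{E_k(I)\}\le\kappa^2|I|,\qquad\Pr\{E_k(I)\cap E_l(I')\}\le\kappa^3|I||I'|.$$

Almost surely $f_k(z,\xi)\ne\Theta_k$. Thus $E_k(I)\cap E_k(I')$ requires two distinct roots. By Rolle's theorem, the derivative of $f_k$ along $[x,y]$ is then bounded by $\kappa(|I|+|I'|)$ on the whole segment. This is a condition on $\xi$ alone. When it holds, the range of $f_k$ on the shorter of $I$ and $I'$ has length at most $2\kappa|I||I'|$. Therefore $\Pr\{E_k(I)\cap E_k(I')\}\le2\kappa^2|I||I'|$.

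The absolute increment of $G$ over $I$ is at most $\kappa|I|+2\kappa\sum_k\mathbf 1_{E_k(I)}$, and also at most $2\kappa$. Taking expectations gives (2), (3), and (4) with the coefficients $3n\kappa^3$, $6n\kappa^4$, and $13n^2\kappa^5$, respectively. ∎

### Proof of Lemma 1

The uniform distributions on two balls of radius $R$, with centers at distance $t$, differ by at most $\sqrt p\,t/R$ in total variation. Indeed, the part of one ball outside the other has volume at most $t$ times that of a central section, and the unit balls in dimensions $p-1$ and $p$ have volume ratio at most $\sqrt p$. Consequently, each of the following changes a probability by at most $1/16$: moving a center between $y$ and $y'$ at radius $R_0$, and moving it from $y$ or $y'$ to $c$ at radius $R_j$.

Fix $\omega$. Let $D=|G(y)-G(y')|$, let $U$ be uniform in the unit ball, and define

$$X=\sum_{w\in\{y,y'\}}\mathrm E_U\Big[|G(w+R_0U)-G(w)|\,\Big(|G(w-R_0U)-G(w)|+|G(w+R_jU)-G(w+R_0U)|\Big)\Big].$$

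Each product involves adjacent parts of one segment of length at most one. By (4),

$$\mathrm EX\le2(R_0^2+R_0R_j)\le4R_0R_j.$$

Suppose that $D^2>1024X$. Let $w$ be either of $y,y'$, and let $w'$ be the other. By Markov's inequality, the probability that $G(w+R_0U)$ and $G(w-R_0U)$ both differ from $G(w)$ by more than $D/8$ is at most $1/16$. By symmetry of $U$,

$$\Pr\nolimits_U\{|G(w+R_0U)-G(w)|\le D/8\}\ge15/32 .$$

Moving the center to $w'$ gives

$$\Pr\nolimits_U\{|G(w'+R_0U)-G(w)|\le D/8\}\ge13/32 .$$

On this event, $|G(w'+R_0U)-G(w')|\ge7D/8$. By Markov's inequality again, the probability that the event occurs together with $|G(w'+R_jU)-G(w'+R_0U)|>D/8$ is at most $1/16$. Hence $G(w'+R_jU)$ is within $D/4$ of $G(w)$ with probability at least $11/32$. Moving the center to $c$ gives

$$\Pr\nolimits_U\{|G(c+R_jU)-G(w)|\le D/4\}\ge9/32>1/4 .$$

This holds for both $w=y$ and $w=y'$. Therefore $a\ge D/2$, except with conditional probability at most $2(3/4)^m\le2R_0$.

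We now split the expectation into three cases: $D^2\le1024X$; $D^2>1024X$ and $a\ge D/2$; and the rest. By (2) and (3),

$$\mathrm E\frac{D^2}{a+R_j}\le\frac{1024\,\mathrm EX}{R_j}+2\,\mathrm ED+\frac{2R_0\,\mathrm ED^2}{R_j}\le4096R_0+8h\le4097R_0 .\qquad∎$$

### Proof of Lemma 2

The divergence theorem gives the standard identity

$$\nabla g_h(w)=\frac p{2h}\mathrm E\big[(g(w+hZ)-g(w-hZ))Z\big],\tag{9}$$

where $Z$ is uniform on the unit sphere (Flaxman et al. 2005).

Fix a configuration, and let $\tilde S_i=(D_i/\pi_i)\mathbf 1\{V_i\le\pi_i\}$. Integrating over $V_i$ and using (9) shows that $(p/2h)\tilde S_iZ_i$ has mean $\nabla g_h(w)$. For each value of $Z_i$, the points $w\pm hZ_i$ and $c_j$ satisfy the hypotheses of Lemma 1. Since $1/\pi_i\le1+\sum_j(a_{ij}+R_j)^{-1}$,

$$\mathrm E[\tilde S_i^2\mid Z_i]=\mathrm E[D_i^2/\pi_i\mid Z_i]\le2h+4097(J+1)R_0\le v.\tag{10}$$

Let $u$ be a unit vector. We have $|S_i-\tilde S_i|\le\tilde S_i^2/M$ and $\mathrm E|u^TZ_i|\le p^{-1/2}$. Hence

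$$\|\mathrm EY_i-\nabla g_h(w)\|\le\frac{\sqrt p\,v}{2hM}=b.$$

For integers $q\ge2$, comparison with a standard normal vector gives $\mathrm E|u^TZ_i|^q\le p^{-q/2}q!/2$. By (10),

$$\mathrm E|u^TY_i|^q\le\frac{q!}2\,\sigma^2(\sigma^2/b)^{q-2}.$$

Under this moment condition, Bernstein's inequality (Boucheron et al. 2013, Corollary 2.11) gives

$$\Pr\Big\{\frac1N\sum_iu^T(Y_i-\mathrm EY_i)>b\Big\}\le\alpha:=\exp\Big(-\frac{Nb^2}{4\sigma^2}\Big).$$

Apply this to a $1/2$-net of the sphere with at most $5^p$ points. The first inequality in (6) then fails with probability at most $5^p\alpha$.

A sum of independent $[0,1]$-valued variables with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$. Apply this to $S_i^2/M^2$. Because $v/M^2=b^2/\sigma^2$, the second inequality in (6) fails with probability at most $\alpha$.

Finally, $a_{ij}\le\sum_l|G(c_j+R_jU_{il},\omega_i)-G(c_j,\omega_i)|$. By (2), $\Pr\{V_i\le a_{ij}+R_j\}\le2mR_j$. Since $b^2/\sigma^2\le R_0$, each inequality in (7) fails with probability at most $\exp(-2mR_jN/3)\le\alpha$.

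There are at most $|\mathcal L|^{J+2}$ configurations, so a union bound and (5) complete the proof. ∎

### Proof of Lemma 3

Each inner loop follows a path of length at most $h$, and rounding moves a point by at most $hb/(2p)$. Level $j$ is rebuilt every $2^j$ iterations. Hence the current centers form a configuration with $[x_k]$ and with every $[w_t]$. By (7), the algorithm does not stop early.

By (9) and (2), $\nabla g_h$ is $(p/h)$-Lipschitz. Let $\mu_t$ be the mean of $d_t$ given the pool, the past, and $w_t$. By (6) and (7),

$$\|\mu_t-\nabla g_h(w_t)\|\le4b,$$

and the conditional second moment of $d_t$ is

$$\frac{|\mathcal A_0|}N\cdot\frac1N\sum_i\|Y_i\|^2\le4mR_0\cdot\frac{p^2}{4h^2}\cdot2v=H^2.$$

Put $r=h/T$ and $\eta=r/(H\sqrt T)$. For $\|u\|\le r$, the projection step gives

$$\|s_{t+1}-u\|^2\le\|s_t-u\|^2-2\eta\,d_t^T(s_t-u)+\eta^2\|d_t\|^2.$$

Sum over $t$, choose $u$ of length $r$ opposite to $\sum_td_t$, and take expectations. This yields

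$$\mathrm E\sum_td_t^Ts_t\le-r\,\mathrm E\Big\|\sum_td_t\Big\|+rH\sqrt T .$$

The vectors $d_t-\mu_t$ are martingale differences, so

$$\mathrm E\Big\|\sum_td_t\Big\|\ge T\,\mathrm E\|\bar\nabla_k\|-4bT-H\sqrt T.$$

Because $w_t$ is uniform on $[z_{t-1},z_t]$,

$$\mathrm E[g_h(z_t)-g_h(z_{t-1})]=\mathrm E[\nabla g_h(w_t)^Ts_t]\le\mathrm E[d_t^Ts_t]+4br.$$

Combining the last three displays gives

$$\mathrm E[g_h(x_k)-g_h(x_{k+1})]\ge h\big(\mathrm E\|\bar\nabla_k\|-8b-2H/\sqrt T\big).$$

Finally, $8b+2H/\sqrt T\le\varepsilon/5+\varepsilon/4<\varepsilon/2$. ∎

### Proof of Theorem 1

*Accuracy.* We have $g_h(x_0)-\inf g_h\le\Gamma+h\le2\Gamma$. Summing Lemma 3 shows that, given a good pool,

$$\frac1K\sum_k\mathrm E\|\bar\nabla_k\|\le\frac{2\Gamma}{Kh}+\frac\varepsilon2\le\frac{3\varepsilon}4.$$

For a fixed inner loop, let $\zeta=w_t-\bar w_k+hU$, with $t$ and $U$ uniform. Then $\zeta$ has mean zero, $\|\zeta\|\le\delta$, and $\bar\nabla_k=\mathrm E_\zeta\nabla g(\bar w_k+\zeta)$. It follows that $\|\nabla g(\bar w_k)\|_\delta\le\|\bar\nabla_k\|$. It also follows that $\|\nabla g(\bar w_k)-\bar\nabla_k\|$ is at most $L_1\delta$ in case (ii). In case (iii) it is at most $L_2\delta^2/2$, because the linear Taylor term has mean zero.

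All gradients of $g$ have norm at most one, so pools that are not good contribute at most $\varepsilon/4$. This proves (i)–(iii).

*Cost.* We have $m,J+1=O(\lambda_0)$ and $\ln|\mathcal L|=O(p\lambda_0)$. Therefore

$$\sigma^2=O(p^{3/2}\lambda_0/\delta),\qquad H^2=O(p^3\lambda_0^2),\qquad N=O\big(p^{5/2}\lambda_0^3/(\delta\varepsilon^2)\big).$$

The inner loops use at most $2KT=O(p^3\lambda_0^2\Gamma/(\delta\varepsilon^3))$ runs.

Since $K\ge2^J$, level $j$ is rebuilt at most $2K/2^j$ times. Each time, $|\mathcal A_{j+1}|\le8mR_jN$. For $j<J$ this follows from the stopping rule, and for $j=J$ it follows from $R_J>1/4$. Screening therefore uses at most

$$\sum_{j=0}^J\frac{2K}{2^j}\cdot8m^2R_jN=16(J+1)Km^2R_0N=O\Big(\frac{p^3\lambda_0^6\,\Gamma}{\delta\varepsilon^3}\Big)$$

runs. ∎

### Proof of Lemma 4

We show by induction that $-\Delta_\ell\le F_\nu\le0$. The expression multiplying $1-\phi_e$ in (8) lies in $[-\Delta_{\ell-1}-3B_\ell,0]$. The expression multiplying $\phi_e$ lies in $[-2\Delta_{\ell-1}-6B_\ell,\,-\Delta_{\ell-1}-3B_\ell]$. This proves the bound and shows that the second expression never exceeds the first. Also $\Delta_\ell=7\cdot2^\ell\sum_{i=1}^\ell2^{-i/2}\le17\cdot2^\ell$.

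Let $M_i(\ell)$ be the supremum of the operator norm of the $i$th derivative of $F_\nu$ at height $\ell$. The profiles are constant near zero, so for $i\le3$ the $i$th derivatives of $\phi_e,\psi_e,\gamma_e,\gamma_{e'},I_{\nu_0},I_{\nu_1}$ are $O(B_\ell^{-i})$, uniformly in $d$. Equation (8) contains $F_{\nu_0}$ and $F_{\nu_1}$ through a convex combination. Hence

$$M_i(\ell)\le M_i(\ell-1)+O\Big(B_\ell^{2-i}+\sum_{k=1}^iB_\ell^{-k}M_{i-k}(\ell-1)\Big).$$

From $M_0(\ell)=O(B_\ell^2)$ we obtain, in turn, $M_1(\ell)=O(B_\ell)$, $M_2(\ell)=O(\ell)$, and $M_3(\ell)=O(1)$. The function $\Phi_0$ is nonnegative and vanishes at $0$. Its gradient has norm at most $\sqrt{2n}$, and its next two derivatives are $O(1)$. This proves the upper bounds.

Call a node *finished* at $w$ if it is a leaf or its second key has $r_{e'}\le1/4$. A finished node has $I=1$. We claim that if $\nu$ is unfinished and $\mu\ge0$, then the gradient of $F_\nu-\mu I_\nu+\Phi_0$ has norm at least one in some block whose height is at most that of $\nu$. We use induction on the height. By the *outward derivative* at a key, we mean the derivative in its block along the unit vector pointing away from that key.

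*Case 1: $1/4\le r_e\le1/3$.* Here $\|y_e\|<2$, so the terms $\chi(\|y_e\|-2)$ vanish locally. In the outward derivative at $e$, the term $-B_\ell\psi_e$ contributes at least one. The derivative of $\gamma_e$ contributes a nonnegative amount. So does that of $\phi_e$, by the ordering of the two expressions in (8).

*Case 2: $r_e>1/3$.* Here $\phi_e=0$ locally. If $\nu_0$ is finished, then $B_\ell\gamma_e+\Phi_0$ has outward derivative $\chi'(r_e)=1$ at $e$, and $-B_\ell\psi_e$ contributes a nonnegative amount. If $\nu_0$ is unfinished, apply the claim to $\nu_0$ with the coefficient $-B_\ell\gamma_e\ge0$, which does not depend on the lower blocks.

*Case 3: $r_e<1/4$.* Here $\phi_e=1$ locally. If $\nu_1$ is finished, then $B_\ell\gamma_{e'}+\Phi_0$ has outward derivative one at $e'$, because $r_{e'}>1/4$. The term $-\mu I_\nu$ contributes a nonnegative amount. If $\nu_1$ is unfinished, apply the claim to $\nu_1$ with the coefficient $-B_\ell\gamma_{e'}$.

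The last key is the second key of the root, so the claim with $\mu=0$ completes the proof. ∎

### Proof of Lemma 5

Expand the recursion (8). A key enters only through $\phi_e$, $\psi_e$, and $\gamma_e$. The function $\gamma_e$ appears in a single term $B_\ell W_e\gamma_e$, where $W_e\in[0,1]$ is a product of factors of the form $\phi$ or $1-\phi$.

For $e>1$, the product $W_e$ contains $\phi_{e-1}$. At heights above one, this factor is $I_{\nu_0}$ or $I_{\nu_1}$. For a second key at height one, it is the factor $\phi$ of the first key of the same node. For a first key at height one, it comes from the last ancestor at which the path from the root turns right.

At a point of progress $i$, we have $\phi_e=\psi_e=0$ for all $e>i$. After these substitutions, $W_e=0$ for $e>i+1$. Let $Q_i$ be the resulting term containing $\gamma_{i+1}$, or zero if $i$ is the last key, and let $P_i$ be the rest. At height one, $|Q_i|\le3\sqrt2<5$. ∎

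### Proof of Theorem 2

*The mean.* Take $x_0=0$ and set

$$n=\Big\lfloor\log_2\frac1{\varepsilon\delta\lambda^3}\Big\rfloor,\qquad d=\lceil24\lambda\rceil,\qquad s=4\Lambda\delta,\qquad f(x)=4\varepsilon s\,\Phi(x/s).$$

Then $n=\Theta(\lambda)$ and $p=O(\lambda^2)$. Touching and progress of $x$ will refer to $x/s$. By Lemma 4 and $\varepsilon\le\delta$:

- $f(0)-\inf f=O(\lambda^{-2})$, and $f$ has Lipschitz constant $L_f=O(\lambda^{-3/2})$;
- the second and third derivatives of $f$ are bounded by $\varepsilon/\delta$ and $\varepsilon/\delta^2$;
- $\|\nabla f(x)\|\ge4\varepsilon$ unless $x$ touches the last key.

*The noise.* Let $\tau=\delta/\lambda^3$. Take $A=\tau$ for part (i) and $A=1$ for part (ii). At a point $x$ of progress $i$, let $\rho(x)=4\varepsilon s\,Q_i(x/s)$ if key $i+1$ has height one, and let $\rho(x)=0$ otherwise. For small $\varepsilon$, we have $|\rho|\le20\varepsilon s\le\tau$.

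An *observation* at $x$ is $f(x)-\rho(x)+\xi$, where

$$\Pr\{\xi=\pm A\}=\frac{\tau\pm\rho(x)}{2A},\qquad\Pr\{\xi=0\}=1-\frac\tau A.\tag{11}$$

Its mean is $f(x)$. Its error $\xi-\rho$ has mean absolute value at most $2\tau$ and variance at most $\tau A$. In part (i), the error is always at most $2\tau$ in absolute value.

*The simulation.* A seed determines a uniform random translate of the cubic lattice of mesh $\delta/\sqrt p$, together with independent observations at its vertices. Let $G(\cdot,\omega)$ be the piecewise linear interpolant on the standard triangulation, which divides each cube according to the order of the fractional coordinates. On each simplex, every partial derivative is the difference quotient along one lattice edge. One run is determined by the translate and at most $p+1$ observations.

By translation invariance, $g(x)=\mathrm Ef(x+\zeta)$ for a random vector $\zeta$ with $\|\zeta\|\le\delta$ whose law does not depend on $x$. Thus $g$ inherits the derivative bounds of $f$, and Assumption 1 holds for small $\varepsilon$. Every gradient of $g$ within distance $\delta$ of $x$ differs from $\nabla f(x)$ by at most $2\varepsilon$. Therefore

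$$\|\nabla g(x)\|_\delta\ge2\varepsilon\quad\text{unless $x$ touches the last key.}\tag{12}$$

Let $r=\|x-y\|\le1$. Integrating along $[x,y]$ gives

$$\mathrm E|G(x)-G(y)|\le(\sqrt pL_f+4p\tau/\delta)\,r=O(\lambda^{-1/2})\,r.$$

In part (i), this bound holds for every sample path. The paths are then 1-Lipschitz, and Assumption 2 follows. In part (ii), Minkowski's inequality also gives

$$\big(\mathrm E|G(x)-G(y)|^2\big)^{1/2}\le\sqrt pL_fr+2\sqrt\tau\min\{1,pr/\delta\}=O(\lambda^{-1/2})\sqrt r,$$

so (2) and (3) hold.

*The information bound.* Draw the keys independently and uniformly from the unit sphere. The unit vectors within distance $1/2$ of a fixed point lie in a cap of the form $\{u:u^Tu_0\ge\sqrt3/2\}$. A cap $\{u:u^Tu_0\ge t\}$ has measure at most $e^{-dt^2/2}$ (Ball 1997, Lemma 2.2). Hence a point chosen independently of a key touches it with probability at most $\beta=\varepsilon^9$.

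Reveal the lattice translates to the algorithm. It then suffices to consider an algorithm that requests conditionally independent observations at points of its choice. Let

$$q=\lfloor\tau A/(20\varepsilon s)^2\rfloor\le\varepsilon^{-3}.$$

There are $2^n\le\varepsilon^{-2}$ keys of height one. Allow $2^nq$ observations, and assign consecutive batches of $q$ observations to these keys in increasing order.

Consider a modified experiment in which each request in the batch of key $e$ is answered as though it touched no key with index $e$ or larger. The two experiments can be coupled to agree until a request does touch such a key. By Lemma 5, the modified experiment has two properties. Earlier batches are independent of the keys with index $e$ or larger. The current batch depends on those keys only through $u_e$, and only through the value of $\rho$ in (11).

It follows that the batch touches a key with index above $e$ with probability at most $2^{n+1}q\beta$.

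To handle key $e$, compare with a reference experiment that uses $\rho=0$ in (11) throughout this batch. There the requests are independent of $u_e$, so they touch it with probability at most $q\beta$. Given the keys and the past, the likelihood ratio of one observation has second moment $1+\rho^2/(\tau A)\le1+1/q$ under the reference law. The likelihood ratio of the batch therefore has second moment at most $3$. By the Cauchy–Schwarz inequality, the batch touches key $e$ in the modified experiment with probability at most $\sqrt{3q\beta}$.

The output of the modified experiment is independent of the last key. Hence the output of the original experiment touches the last key with probability at most

$$2^n\big(\sqrt{3q\beta}+2^{n+1}q\beta\big)+\beta\le\sqrt3\,\varepsilon+2\varepsilon^2+\varepsilon^9<1/4.$$

The same bound holds for some fixed choice of keys. By (12), the conclusion follows for every algorithm with at most $2^nq/(p+1)$ runs. This number is $\Omega(\delta^{-1}\varepsilon^{-3}\lambda^{-13})$ in part (i) and $\Omega(\delta^{-2}\varepsilon^{-3}\lambda^{-10})$ in part (ii). ∎

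### Proof of Proposition 2

Take $x_0=0$. For $t\in\{0,3,-3\}$, let $g_t'(x)=4\varepsilon\operatorname{clip}_1(x/\delta-t)$. The difference $g_t'-g_0'$ is supported in $[-4\delta,4\delta]$ and bounded by $8\varepsilon\le1$.

Let $\Theta$ be uniform on $[-1/2,1/2]$, and let $\xi=\pm1$ have conditional mean $g_t'(\Theta)-g_0'(\Theta)$. Put

$$G(x)=g_0(x)+\xi\,\mathbf 1\{x\ge\Theta\}.$$

The mean of $G$ has derivative $g_t'$ and satisfies Assumption 1 with $\Gamma=1$. Each path is a $1/2$-Lipschitz function plus one unit jump, so Assumption 2 holds with $L=2$.

Reveal $(\Theta,\xi)$ for every seed. The chi-squared divergence of one seed under $t=\pm3$ from one seed under $t=0$ is at most $512\delta\varepsilon^2$. For the stated number of seeds, the total variation distance is thus at most $\frac12(e^{0.0512}-1)^{1/2}<1/6$.

The intervals $|x-t\delta|<2\delta$ for $t=\pm3$ are disjoint. Under $t=0$, one of them contains the output with probability at most $1/2$. Under the corresponding value of $t$, the output misses that interval with probability at least $1/3$. Outside the interval, $\|\nabla g(x)\|_\delta=4\varepsilon$, so the expectation exceeds $\varepsilon$. ∎

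## References

Arjevani Y, Carmon Y, Duchi JC, Foster DJ, Srebro N, Woodworth B (2023) Lower bounds for non-convex stochastic optimization. *Math. Programming* 199:165–214.

Ball K (1997) An elementary introduction to modern convex geometry. Levy S, ed. *Flavors of Geometry* (Cambridge University Press, Cambridge, UK), 1–58.

Boucheron S, Lugosi G, Massart P (2013) *Concentration Inequalities* (Oxford University Press, Oxford, UK).

Box GEP, Wilson KB (1951) On the experimental attainment of optimum conditions. *J. Royal Statist. Soc. Ser. B* 13:1–38.

Brewer KRW, Early LJ, Joyce SF (1972) Selecting several samples from a single population. *Australian J. Statist.* 14(3):231–239.

Bubeck S, Mikulincer D (2024) How to trap a gradient flow. *SIAM J. Comput.* 53(4):803–824.

Carmon Y, Duchi JC, Hinder O, Sidford A (2020) Lower bounds for finding stationary points I. *Math. Programming* 184:71–120.

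Carmon Y, Jambulapati A, Jin Y, Sidford A (2024) A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. *Proc. ACM-SIAM Sympos. Discrete Algorithms*.

Chang K-H, Hong LJ, Wan H (2013) Stochastic trust-region response-surface method (STRONG)—A new response-surface framework for simulation optimization. *INFORMS J. Comput.* 25(2):230–243.

Chentsov NN (1956) Weak convergence of stochastic processes whose trajectories have no discontinuities of the second kind and the "heuristic" approach to the Kolmogorov–Smirnov tests. *Theory Probab. Appl.* 1(1):140–144.

Cutkosky A, Mehta H, Orabona F (2023) Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *Proc. 40th Internat. Conf. Machine Learning*.

Deng G, Ferris MC (2009) Variable-number sample-path optimization. *Math. Programming* 117:81–109.

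Dzahini KJ, Shashaani S, Cartis C (2026) Sample complexity and scalability of adaptive-sampling trust-region methods for zeroth-order stochastic optimization—Part I: Common random numbers meet supermartingales. arXiv:2611.10296.

Flaxman AD, Kalai AT, McMahan HB (2005) Online convex optimization in the bandit setting: Gradient descent without a gradient. *Proc. ACM-SIAM Sympos. Discrete Algorithms*, 385–394.

Fu MC, Hu J-Q (1997) *Conditional Monte Carlo: Gradient Estimation and Optimization Applications* (Kluwer, Boston).

Ghadimi S, Lan G (2013) Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.* 23(4):2341–2368.

Glasserman P, Yao DD (1992) Some guidelines and guarantees for common random numbers. *Management Sci.* 38(6):884–908.

Ha Y, Shashaani S, Pasupathy R (2024) Complexity of zeroth- and first-order stochastic trust-region algorithms. arXiv:2405.20116.

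Horvitz DG, Thompson DJ (1952) A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.* 47:663–685.

Joachims T (1999) Making large-scale support vector machine learning practical. Schölkopf B, Burges CJC, Smola AJ, eds. *Advances in Kernel Methods* (MIT Press, Cambridge, MA), 169–184.

Kornowski G, Shamir O (2024) An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *J. Machine Learning Res.* 25(122):1–14.

L'Ecuyer P, Perron G (1994) On the convergence rates of IPA and FDC derivative estimators. *Oper. Res.* 42(4):643–656.

Peng Y, Fu MC, Hu J-Q, Heidergott B (2018) A new unbiased stochastic derivative estimator for discontinuous sample performances with structural parameters. *Oper. Res.* 66(2):487–499.

Verlet L (1967) Computer "experiments" on classical fluids. I. *Phys. Rev.* 159(1):98–103.

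Whitney H (1935) A function not constant on a connected set of critical points. *Duke Math. J.* 1(4):514–517.

Xia Y, Yuan X-T (2026) On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.

Zhang J, Lin H, Jegelka S, Sra S, Jadbabaie A (2020) Complexity of finding stationary points of nonconvex nonsmooth functions. *Proc. 37th Internat. Conf. Machine Learning*.
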